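# Sharp Rates for Multi-Gaussian and Finite-Memory Approximation of the Posterior State of a Position-Monitored Quantum Particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the posterior state of a nonlinear quantum stochastic system can be described with finite resources. The system is a particle on the line under ideal position measurement, started in a pure Gaussian state. Its potential has one point of finite smoothness, in the sense that its Fourier transform is an elliptic symbol of order $-s$, with $s>2$. We prove that, at any fixed positive time and for almost every measurement record, the best $L^2$ approximation of the posterior quasi-characteristic function by $N$ complex Gaussians has error $N^{-(6s+17)/8+o(1)}$. No filter with $N$ bits of memory has a better exponent, whatever its update rule. A sampled-data recursion in an explicit space of dimension $N+2$ comes arbitrarily close to this exponent. The obstruction is a high-momentum wave which stores the recent measurement noise.

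## I. INTRODUCTION

A quantum filter converts the record of a nondemolition measurement into the posterior state of the observed system [3]. For linear systems in Gaussian states, the posterior is specified by a mean vector and a covariance matrix. A nonquadratic Hamiltonian generally destroys this closure, and a practical filter then has to trade accuracy for size.

Vladimirov [17] derived the evolution equation for the posterior quasi-characteristic function (QCF) of systems with Weyl-quantized energy operators. He also constructed a Gaussian approximation, based on the $L^2$ distance between QCFs, for linear coupling and a nonquadratic energy term whose Fourier transform satisfies $\int|k||\Psi(k)|dk<\infty$. That paper leaves the error analysis open and proposes multi-Gaussian approximations as a refinement. Other reduced models include projection filters [10], [16] and the quantum extended Kalman filter [7]. Li and Tosca [13] have recently developed a variational multi-Gaussian method for quantum trajectories and examined its convergence numerically.

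The known obstructions mainly concern exact filters. Sarlette, Elouard and Rouchon [15] give a Lie-algebraic test for confinement of the posterior to a low-dimensional manifold. Closest to our question is the work of Emerson [6] on polynomial Hamiltonians with a monitored loss channel. Outside three exceptional classes, and under genericity, regularity and support assumptions, he excludes exact finite-dimensional $C^1$ filters for monomial observables. He studies finite accuracy locally, through the singular values of a linearized response operator. These results do not give a rate for the error along a typical record in terms of the size of the filter.

We find this rate for a family of systems from the class in [17]. Each is a one-dimensional particle with ideal position measurement, a pure Gaussian initial state, and a potential whose Fourier transform is a symbol with $|\Psi(k)|\asymp|k|^{-s}$ at infinity. We allow every $s>2$, which is exactly the range permitted by the integrability condition above. At any fixed positive time, the best approximation of the posterior QCF by $N$ complex Gaussians almost surely has error $N^{-\gamma+o(1)}$, where
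$$\gamma=\frac{6s+17}{8}.$$
The lower bound allows the weights, means and covariances to be chosen with full knowledge of the record. It also holds for every filter with $N$ bits of memory. For instance, the potential $\kappa(1+|x|)e^{-|x|}$ gives $\gamma=41/8$, however small $\kappa\ne0$ is. Letting $s\downarrow2$ shows that the integrability condition of [17] cannot guarantee any exponent above $29/8$.

Informally, the measurement noise makes the singular point of the potential emit waves. A wave of momentum $K$ survives for a time $K^{-2/3}$, after which the record rules it out. Its temporal bandwidth is $K^2$, so it stores about $K^{4/3}$ independent samples of the noise. Its norm is about $K^{-s-17/6}$, and setting $N=K^{4/3}$ gives $\gamma$.

Several of the tools are known. The time scale $K^{-2/3}$ is familiar from subelliptic estimates for quadratic operators [12]. Expansions of the filter in momentum kicks go back to [1], and the link between small-ball probabilities and quantization errors is developed in [5]. We treat unrestricted Gaussian parameters by counting sign patterns [11], [18], as in the theory of neural networks [2], [14].

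Section II specifies the systems. Section III shows that the measurement suppresses fast and distant components, and Section IV deduces regularity and decay of the posterior. Section V constructs the finite-dimensional approximation. Section VI proves the memory lower bound, and Section VII obtains the multi-Gaussian rate. Section VIII discusses the scope of the results.

## II. SYSTEMS AND APPROXIMATIONS BEING CONSIDERED

Let $q$ and $p=-i\partial_x$ be the position and momentum on $L^2(\mathbb R)$. We write $\phi(x)=\int\hat\phi(k)e^{ikx}dk$ and $\langle k\rangle=(1+k^2)^{1/2}$. The $L^2$ norm is $\|\cdot\|$, and $\|\phi\|_a=\|\langle p\rangle^a\phi\|$ is the Sobolev norm. The Hamiltonian is
$$H=H_0+V(q),\qquad H_0=\tfrac12p^2,\qquad V(x)=\int\Psi(k)e^{ikx}dk. \tag{1}$$
Throughout, $V$ is real and, for some $s>2$,
$$|\Psi^{(j)}(k)|\le C_j\langle k\rangle^{-s-j},\qquad j=0,1,2,\dots \tag{2}$$
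The lower bounds also use the ellipticity condition
$$\liminf_{|k|\to\infty}|k|^s|\Psi(k)|>0. \tag{3}$$
The example in the Introduction has $\Psi(k)=\frac{2\kappa}{\pi}(1+k^2)^{-2}$. We set
$$\sigma=s-\tfrac12,\qquad \nu_*=\sigma+\tfrac{10}3,\qquad \gamma=\tfrac34\nu_*=\tfrac{6s+17}8. \tag{4}$$
Thus $\sigma>3/2$, and $\|V\|_a<\infty$ for all $a<\sigma$.

The coupling operator is $L=q$. In the notation of [17], the system has $n=m=2$, $r=1$, $G=1$, $R=\mathrm{diag}(0,1)$ and $S=[1\ \ 0]$. A *Gaussian* on $\mathbb R$ means a function $c\exp(-Ax^2+Bx)$ with complex parameters and $\mathrm{Re}\,A>0$. The initial state $\psi_0$ is a normalized Gaussian, and $T>0$ is fixed. The unnormalized posterior wave function obeys the linear Belavkin equation [3]
$$d\psi=-(iH+\tfrac12q^2)\psi\,dt+q\psi\,dZ. \tag{5}$$
The record $Z$ is a standard Wiener process under a reference measure $\mathbf Q$, and $\mathbf E$ always denotes expectation under $\mathbf Q$. The physical law of the record is $\|\psi_T\|^2\mathbf Q$, so almost sure statements under $\mathbf Q$ also hold under that law. With $\mathcal W_u=e^{i(u_1q+u_2p)}$, the posterior QCF is
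$$\Phi_T(u)=\langle\psi_T,\mathcal W_u\psi_T\rangle/\|\psi_T\|^2,\qquad u\in\mathbb R^2. \tag{6}$$
Every $\Upsilon\in L^2(\mathbb R^2)$ is the QCF of the operator $\rho[\Upsilon]=(2\pi)^{-1}\int\Upsilon(u)\mathcal W_{-u}du$, whose Hilbert–Schmidt norm is $(2\pi)^{-1/2}\|\Upsilon\|$ [9].

Let $\mathcal G_N$ be the set of sums of at most $N$ Gaussians on $\mathbb R$. Let $\mathcal M_N$ consist of the functions
$$\sum_{j=1}^Nc_j\exp\big(i\mu_j^{\mathrm T}u-\tfrac12u^{\mathrm T}\Sigma_ju\big), \tag{7}$$
where $c_j$, $\mu_j$ and $\Sigma_j=\Sigma_j^{\mathrm T}$ are complex and $\mathrm{Re}\,\Sigma_j\succ0$. This class includes mixtures of Gaussian states, and the complex parameters accommodate interference terms, as in [4]. We study the random errors
$$d_N=\mathrm{dist}(\psi_T,\mathcal G_N),\qquad e_N=\mathrm{dist}(\Phi_T,\mathcal M_N), \tag{8}$$
where distances are taken in $L^2$.

Let $S_{t',t}$ be the solution map of (5) with $V=0$. Iterating Duhamel's formula gives (compare [1])
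$$\psi_T=\int\Gamma_\alpha\,\mathfrak m(d\alpha),\qquad \Gamma_\alpha=S_{t_n,T}e^{ik_nq}\cdots e^{ik_1q}S_{0,t_1}\psi_0. \tag{9}$$
Here $\alpha$ lists $n\ge0$, times $0<t_1<\dots<t_n<T$ and real $k_1,\dots,k_n$, while $\mathfrak m(d\alpha)=(-i)^n\prod_j\Psi(k_j)dk_jdt_j$. We have $\mathbf E\|\Gamma_\alpha\|^2=1$, and $\mathfrak m$ has total variation $\exp(T\|\Psi\|_{L^1})$. Hence (9) converges in mean square and depends continuously on $\Psi\in L^1$.

The Itô calculations below are justified by regularization. We use [8, Theorems 2.3 and 2.5] in the following form. Let $C\succcurlyeq1$ be self-adjoint, let $q$ and $\mathcal A=-iH-q^2/2$ be $C$-bounded, and suppose that
$$2\,\mathrm{Re}\langle C^2\phi,\mathcal A\phi\rangle+\|Cq\phi\|^2\le\mathrm{const}\,\|C\phi\|^2$$
on a core of $C^2$. Then, for any initial value with $\mathbf E\|C\psi_0\|^2<\infty$, equation (5) has a unique strong solution with $\mathbf E\|C\psi_t\|^2$ locally bounded, and $\|\psi_t\|^2$ is a martingale.

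For a Schwartz potential, this applies to every $C=(1+q^2+p^2)^j$, $j\ge1$. Indeed, the left-hand side is the quadratic form of $i[H,C^2]-\frac12[q,[q,C^2]]$, which has degree at most $4j$ in $(q,p)$ and coefficients bounded with all their derivatives. All Schwartz seminorms of the solution then have locally bounded second moments.

We perform the Itô calculations with $\Psi(k)e^{-k^2/n^2}$ in place of $\Psi$. These functions satisfy (2) uniformly in $n$, and the constants in our upper estimates depend on $\Psi$ only through (2). By (9), the solutions converge in mean square as $n\to\infty$. By Lemma 4 and interpolation, they also converge in every Sobolev norm of order below $\sigma+2$. The conclusions of Lemma 4, Theorem 1 and Lemma 6 therefore pass to the limit by Fatou's lemma.

The symbols $\lesssim$ and $c>0$ involve nonrandom constants which may depend on $T$, $\psi_0$, and fixed exponents and cutoffs.

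## III. SUPPRESSION OF FAST AND DISTANT COMPONENTS

In this section, processes are adapted and Schwartz-valued, with the moment bounds just described. We say that $w$ has *sources* $(f,h)$ if
$$dw=-(iH+\tfrac12q^2)w\,dt+(qw+f)\,dZ+(h-qf)\,dt. \tag{10}$$
Let $A$ be a continuous operator on the Schwartz space, and put $A_1=[A,q]$ and $A_2=[A_1,q]$. Since $Aq^2=q^2A+2qA_1+A_2$, the process $Aw$ has sources
$$\big(Af+A_1w,\ \ Ah-A_1f+i[H,A]w-\tfrac12A_2w\big). \tag{11}$$

**Lemma 1.** *If $w$ has sources $(f,h)$, then*
$$\tfrac d{dt}\mathbf E\|w\|^2=\mathbf E\big(2\,\mathrm{Re}\langle w,h\rangle+\|f\|^2\big). \tag{12}$$
*For every stopping time $\vartheta$ with values in $[t-\tau,t]$,*
$$\mathbf E\|w_\vartheta\|\le\mathbf E\|w_{t-\tau}\|+\mathcal R,\qquad \mathcal R:=\int_{t-\tau}^t\mathbf E\|h\|+\Big(2\int_{t-\tau}^t\mathbf E\|f\|^2\Big)^{1/2}. \tag{13}$$

*Proof.* The drift of $\|w\|^2$ is
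$$-\|qw\|^2+2\,\mathrm{Re}\langle w,h-qf\rangle+\|qw+f\|^2=2\,\mathrm{Re}\langle w,h\rangle+\|f\|^2.$$
This gives (12). By concavity, the drift of $(\|w\|^2+\delta^2)^{1/2}$ is at most $\|h\|+\|f\|^2/(2\delta)$. Localization, Fatou's lemma and minimization over $\delta>0$ give (13). ∎

The next lemma improves (13) when the initial value is fast or distant. It exploits the fact that such a state produces records which are atypical under $\mathbf Q$.

**Lemma 2.** *Let $w$ have sources $(f,h)$, and let $0<\tau\le1$. Suppose that either $\hat w_{t-\tau}$ is supported in $|k|\ge K$ and $\lambda=K^2\tau^3$, or $w_{t-\tau}$ is supported in $|x|\ge R$ and $\lambda=R^2\tau$. Then*
$$\mathbf E\|w_t\|\lesssim(e^{-c\lambda}+\tau)\,\mathbf E\|w_{t-\tau}\|+\mathcal R. \tag{14}$$

*Proof.* We first show that a nonrandom unit vector $\phi$ with either support property satisfies
$$\mathbf E\|S_{0,\tau}\phi\|\lesssim e^{-c\lambda}. \tag{15}$$
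The unnormalized QCF $\Lambda_t(u)=\langle S_{0,t}\phi,\mathcal W_uS_{0,t}\phi\rangle$ obeys
$$d\Lambda=(u_1\partial_{u_2}-\tfrac12u_2^2)\Lambda\,dt-2i\,\partial_{u_1}\Lambda\,dZ.$$
For a bounded real function $b$, put $J_t=\int_0^tb\,dZ$, $u_1(t)=2\int_t^\tau b$ and $u_2(t)=\int_t^\tau u_1$. By Itô's formula, the drift of $e^{iJ_t}\Lambda_t(u(t))$ is $-\frac12(b^2+u_2^2)$ times the process itself. Hence
$$\mathbf E\big(e^{iJ_\tau}\|S_{0,\tau}\phi\|^2\big)=\langle\phi,\mathcal W_{u(0)}\phi\rangle\exp\Big(-\tfrac12\int_0^\tau(b^2+u_2^2)\Big).$$

Take $\int_0^\tau b^2=1$, so that $u_2^2\le4/3$, and apply this identity to all real multiples of $b$. It identifies the law of $J_\tau$ under $\mathbf P_\phi=\|S_{0,\tau}\phi\|^2\mathbf Q$. This law is the distribution of $u_1(0)q+u_2(0)p$ in the state $\phi$, convolved with a centered Gaussian law of variance at most $3$.

In the first case, choose $b=\tau^{-1/2}\mathrm{sign}(t-\tau/2)$, which gives $u(0)=(0,\tau^{3/2}/2)$. In the second, choose $b=\tau^{-1/2}(2-3t/\tau)$, which gives $u(0)=(\tau^{1/2},0)$. In both cases, the observable takes values of modulus at least $\sqrt\lambda/2$ in the state $\phi$. For the event $\Omega=\{|J_\tau|\le\sqrt\lambda/4\}$, the Cauchy–Schwarz inequality yields
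$$\mathbf E\|S_{0,\tau}\phi\|\le\mathbf P_\phi(\Omega)^{1/2}+\mathbf Q(\Omega^c)^{1/2}\lesssim e^{-c\lambda}.$$

Now put $w^0_{t'}=S_{t-\tau,t'}w_{t-\tau}$. Then $\mathbf E\|w^0_{t'}\|\le\mathbf E\|w_{t-\tau}\|$, and $w-w^0$ starts from zero with sources $(f,h-iVw^0)$. Apply (13) to $w-w^0$, and apply (15) to $w^0$ conditionally on the record up to $t-\tau$. ∎

## IV. REGULARITY AND DECAY OF THE POSTERIOR STATE

From now on, $a$ is an arbitrary exponent in $(3/2,\sigma)$. Recall that Sobolev spaces of order above $1/2$ are algebras. For $g\in C_c^\infty(\mathbb R\setminus\{0\})$ and $K\ge2$, write $g_K=g(p/K)$.

**Lemma 3.** *Under (2),*
$$\|V\phi-(\phi(0)+\phi'(0)x)V\|_{a+2}\lesssim\|\phi\|_{a+2}, \tag{16}$$
$$\|V'\phi-\phi(0)V'\|_a\lesssim\|\phi\|_a, \tag{17}$$
$$\|[V,g_K]\phi\|\lesssim K^{1-a}\|\phi\|_{a-2}. \tag{18}$$

*Proof.* The function in (16) has Fourier transform
$$\int\big(\Psi(k-l)-\Psi(k)+l\Psi'(k)\big)\hat\phi(l)\,dl.$$
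Use Taylor's formula for $|l|\le|k|/2$, and $\langle k\rangle\lesssim\langle l\rangle$ elsewhere. The modulus of the bracket is then bounded by a constant times
$$\langle k\rangle^{-s-2}\langle l\rangle^2+\langle k\rangle^{-a-2}|\Psi(k-l)|\langle l\rangle^{a+2}.$$
Since $\langle k\rangle^{a-s}\in L^2$ and $\Psi\in L^1$, the Cauchy–Schwarz and Young inequalities give (16).

For (17), put $\Psi_1=ik\Psi\in L^1$. In the same way,
$$|\Psi_1(k-l)-\Psi_1(k)|\lesssim\langle k\rangle^{-s}\langle l\rangle+\langle k\rangle^{-a}|\Psi_1(k-l)|\langle l\rangle^a,$$
and $\int\langle l\rangle|\hat\phi|\lesssim\|\phi\|_a$ because $a>3/2$.

For (18), we bound the operator on $L^2$ with kernel
$$\Psi(k-l)\big(g(l/K)-g(k/K)\big)\langle l\rangle^{2-a}.$$
In the region $|k-l|\le cK$, with $c$ small, the kernel vanishes unless $|l|\asymp K$. There it is $O(K^{1-a}|\Psi_1(k-l)|)$, and Young's inequality applies. In the remaining region, we treat the two cutoff terms separately. The squared Hilbert–Schmidt norm is at most a constant times
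$$K^{6-2a-2s}+K\int(K+|l|)^{-2s}\langle l\rangle^{4-2a}dl\lesssim K^{6-2a-2s}+K^{1-2s}\ln K\lesssim K^{2-2a}.\qquad∎$$

**Lemma 4.** *Under (2),*
$$\sup_{t\le T}\mathbf E\|\psi_t\|_{a+2}^2\lesssim1. \tag{19}$$

*Proof.* The algebra property and interpolation give $\|\phi\|_{a+2}\asymp\|H\phi\|_a+\|\phi\|$. By (11), the process $H\psi$ has sources $(-ip\psi,\psi/2)$. Apply (11) again with $A=\langle p\rangle^a$. The operators $A_1$ and $A_2$ are Fourier multipliers of lower order, and $\|[V,A]\phi\|\lesssim\|\phi\|_a$. Both sources of $AH\psi$ therefore have norm $\lesssim\|AH\psi\|+\|\psi\|$. Since $\mathbf E\|\psi_t\|^2=1$, (12) and Gronwall's lemma complete the proof. ∎

The first moment admits a better estimate after two fixed singular profiles are removed. Define
$$\phi_j=-(H_0+1)^{-1}(x^jV),\quad j=0,1,\qquad \eta_t=\psi_t-\psi_t(0)\phi_0-\psi_t'(0)\phi_1. \tag{20}$$
The transforms $\hat\phi_j$ satisfy (2) with $s+2$ in place of $s$. Consequently, each $\phi_j$ agrees with a Schwartz function outside any neighborhood of the origin.

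**Theorem 1.** *Under (2), for every $0<\nu<\nu_*$,*
$$\mathbf E\big(\|\eta_T\|_\nu+\||q|^{3\nu}\eta_T\|\big)\lesssim1. \tag{21}$$

*Proof.* We begin with the momentum estimate. Since $[H^2,q]=V'-2ipH$, the process $v=H^2\psi$ has sources
$$f=V'\psi-2ipH\psi,\qquad h=(H+p^2)\psi. \tag{22}$$
They satisfy $\|v\|_{a-2}+\|f\|_{a-1}+\|h\|_a\lesssim\|\psi\|_{a+2}$. The sources of $w=g_Kv$ are
$$f_K=g_Kf+[g_K,q]v,\qquad h_K=g_Kh-[g_K,q]f+i[V,g_K]v-\tfrac12[[g_K,q],q]v. \tag{23}$$
Here $[g_K,q]=-iK^{-1}g'(p/K)$. By (18) and (19), uniformly in $t\le T$,
$$\mathbf E\|w\|\lesssim K^{2-a},\qquad \mathbf E\big(\|f_K\|^2+\|h_K\|^2\big)\lesssim K^{2-2a}. \tag{24}$$

Take $\tau=K^{-2/3+\varepsilon}$ with $\varepsilon>0$ small. Lemma 2 gives
$$\mathbf E\|w_t\|\lesssim\tau\,\mathbf E\|w_{t-\tau}\|+\tau^{1/2}K^{1-a}.$$
For $t\ge2\tau$, two applications of this inequality bound $\mathbf E\|w_t\|$ by a constant times $\tau^2K^{2-a}+\tau^{1/2}K^{1-a}\lesssim K^{2/3-a+2\varepsilon}$. Thus, for every $\delta>0$,
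$$\sup_{T/2\le t\le T}\mathbf E\|g_Kv_t\|\lesssim K^{2/3-\sigma+\delta}. \tag{25}$$

With $P=(\psi(0)+\psi'(0)x)V$, direct calculation gives
$$H_0^2\eta-v=-H_0(V\psi-P)-VH\psi-H_0(H_0+1)^{-1}P.$$
In view of (16),
$$\|H_0^2\eta-v\|_a\lesssim\|\psi\|_{a+2}. \tag{26}$$
Summing (25) over a dyadic partition of unity and using (26), we obtain $\mathbf E\|\eta_t\|_\nu\lesssim1$ on $[T/2,T]$ for all $\nu<4+\sigma-2/3=\nu_*$.

We turn to the position estimate, with $1\le\nu<\nu_*$. Let $0\le\chi\le1$ be smooth, zero on $[-1,1]$ and equal to one outside $[-2,2]$. Put $\chi_R=\chi(q/R)$. By the momentum estimate and the properties of $\phi_j$, we have $\mathbf E\|\chi_R\psi_t\|_\nu\lesssim1$ for $R\ge1$ and $t\in[T/2,T]$.

The process $\chi_{2R}\psi$ has sources $(0,i[H_0,\chi_{2R}]\chi_R\psi)$. For any $K\ge1$, the norm of the second source is at most a constant times
$$R^{-1}\|\chi_R\psi\|_1\le R^{-1}\big(K\|\chi_R\psi\|+K^{1-\nu}\|\chi_R\psi\|_\nu\big).$$
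Choose $\tau=R^{-2+\varepsilon}$ and $K=R^{3-2\varepsilon}$, so that $\tau K/R=R^{-\varepsilon}$ and $R^2\tau=R^\varepsilon$. Put $M(R,t)=\sup_{t\le t'\le T}\mathbf E\|\chi_R\psi_{t'}\|\le1$. For $T/2\le t\le T-\tau$, Lemma 2 gives
$$M(2R,t+\tau)\lesssim R^{-\varepsilon}M(R,t)+R^{-(3-2\varepsilon)\nu}.$$
Iterate this $\lceil3\nu/\varepsilon\rceil$ times from $t=T/2$. For large $R$, the total time used is less than $T/2$, and so
$$\mathbf E\|\chi_R\psi_T\|\lesssim R^{-(3-2\varepsilon)\nu}.$$
Since $\varepsilon$ and $\nu<\nu_*$ are arbitrary, dyadic summation bounds $\mathbf E\||q|^{3\nu}\psi_T\|$ for every $\nu<\nu_*$. The profiles $\phi_j$ decay rapidly, and (21) follows. ∎

## V. A FINITE-DIMENSIONAL APPROXIMATION OF THE POSTERIOR STATE

Theorem 1 places $\eta_T$, up to an error of order $K^{-\nu}$, in the phase-space rectangle $|p|\le K$, $|q|\le K^{1/3}$. This suggests a squeezed Hermite basis. Denote the solution map of (5) by $S^V_{t',t}$.

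**Theorem 2.** *Assume (2), and let $0<\beta<\gamma$. There are nonrandom subspaces $\mathcal H_N\subset L^2(\mathbb R)$ of complex dimension at most $N+2$, independent of $T$, whose orthogonal projections $\Pi_N$ satisfy*
$$\mathbf E\|\psi_T-\Pi_N\psi_T\|\lesssim N^{-\beta}. \tag{27}$$
*For fixed sampling times $0=T_0<\dots<T_n=T$, the recursion*
$$\widetilde\psi_0=\psi_0,\qquad \widetilde\psi_j=\Pi_NS^V_{T_{j-1},T_j}\widetilde\psi_{j-1} \tag{28}$$
*satisfies $\mathbf E\|\psi_T-\widetilde\psi_n\|=O(N^{-\beta})$.*

*Proof.* Choose $\nu<\nu_*$ and $\varepsilon>0$ with $3\nu(1-\varepsilon)/4\ge\beta$. Put $R=N^{(1-\varepsilon)/4}$ and $K=R^3$. The operator $D=q^2/R^2+p^2/K^2$ has eigenvalues $(2j+1)/N^{1-\varepsilon}$, $j\ge0$. Its first $N$ eigenfunctions span the space $\mathcal L_N$ of polynomials of degree below $N$ multiplied by $e^{-R^2x^2/2}$. Let $\mathcal H_N$ be spanned by $\mathcal L_N$, $\phi_0$ and $\phi_1$.

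With $\theta=1-\chi$, put $\eta^\flat=\theta(q/R)\theta(p/K)\eta_T$. By (21), $\mathbf E\|\eta_T-\eta^\flat\|\lesssim R^{-3\nu}$. Also, $\|D^l\eta^\flat\|\lesssim\|\eta_T\|$ for each integer $l\ge0$. Indeed, when the factors $p/K$ are moved to the right, each commutator contributes a factor $(RK)^{-1}\le1$, and the remaining multipliers are bounded. It follows that $\mathrm{dist}(\eta^\flat,\mathcal L_N)\lesssim N^{-\varepsilon l}\|\eta_T\|$. Taking $l$ large gives
$$\mathbf E\,\mathrm{dist}(\eta_T,\mathcal L_N)\lesssim N^{-\beta}, \tag{29}$$
which proves (27).

The errors $\Delta_j=\psi_{T_j}-\widetilde\psi_j$ satisfy
$$\Delta_j=(1-\Pi_N)\psi_{T_j}+\Pi_NS^V_{T_{j-1},T_j}\Delta_{j-1}.$$
Conditionally on the past, $S^V$ preserves the mean square norm. Hence the last term has mean norm at most $\mathbf E\|\Delta_{j-1}\|$. It remains to sum (27) over the sampling times. ∎

In particular, the error of (28) is $O(N^{-\beta})$ in probability under the physical law.

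## VI. A LOWER BOUND FOR FILTERS WITH FINITE MEMORY

The emitted wave will turn out to be proportional to the value of the wave function at the singular point. We first show that this value is nonzero.

**Lemma 5.** *Under (2), $\psi_T(0)\ne0$ almost surely.*

*Proof.* Substitution in (5) shows that the terms of (9) are $\Gamma_\alpha(x)=\exp(-\mathsf a_Tx^2+\mathsf b_Tx+\mathsf c_T)$, where
$$\dot{\mathsf a}=1-2i\mathsf a^2,\qquad d\mathsf b=-2i\mathsf a\mathsf b\,dt+dZ,\qquad \dot{\mathsf c}=\tfrac i2\mathsf b^2-i\mathsf a, \tag{30}$$
and $\mathsf b$ jumps by $ik_j$ at time $t_j$. The coefficient $\mathsf a$ is nonrandom, does not depend on $\alpha$, and has positive real part. Therefore $\sup_x|\Gamma_\alpha(x)|\lesssim\|\Gamma_\alpha\|$, and (9) can almost surely be evaluated at $x=0$.

The equations (30) make sense for every continuous complex driving path. Let $y(t)=t^2(T-t)^2$. For $z\in\mathbb C^2$, let $F_\alpha(z)$ be the value of $\Gamma_\alpha(0)$ for the path
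$$Z_t+z_1\int_0^ty+z_2\dot y(t).$$
This is an entire function of $z$. The imaginary part of $z$ adds a real linear potential to the Hamiltonian, which preserves the bound $\mathbf E\|\Gamma_\alpha\|^2\le1$. The real part is a Cameron–Martin shift. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, $\mathbf E|F_\alpha(z)|$ is bounded uniformly in $\alpha$ and locally uniformly in $z$.

The mean value inequality and Fubini's theorem now show that $F(z)=\int F_\alpha(z)\mathfrak m(d\alpha)$ almost surely converges locally uniformly. Thus $F$ is entire, and $F(0)=\psi_T(0)$.

Take $z=(2\lambda,i\lambda)$ with $\lambda$ real. By (30), this shift changes $\mathsf b$ by $\Delta=\lambda(2\mathsf ay+i\dot y)$. Integrating by parts, we find that it changes $\mathsf c_T$ by
$$i\int_0^T\mathsf b\Delta\,dt+\frac i2\int_0^T\Delta^2dt=i\lambda\sum_jk_jy(t_j)+\lambda\int_0^Ty\,dZ+\frac i2\int_0^T\Delta^2dt.$$
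The last two terms do not depend on $\alpha$. Hence $F(2\lambda,i\lambda)$ is a nonzero multiple of
$$\int e^{i\lambda\sum_jk_jy(t_j)}F_\alpha(0)\,\mathfrak m(d\alpha).$$
Since $y(t_j)>0$, the Riemann–Lebesgue lemma and dominated convergence show that this integral tends to its $n=0$ term as $\lambda\to\infty$. That term is nonzero.

Almost surely, then, $F$ is not identically zero, and its real zeros form a Lebesgue null set. By Fubini's theorem, there is a nonrandom $z\in\mathbb R^2$ such that $F(z)\ne0$ almost surely. A Cameron–Martin shift preserves null sets, so the same holds at $z=0$. ∎

We now isolate the emitted wave. Fix $0<\varepsilon<1/4$ and $g\in C_c^\infty(1,4)$ with $g=1$ on $[2,3]$. For large $K$, put
$$\tau=K^{-2/3-\varepsilon},\qquad t_0=T-\tau,\qquad \ell=10K\tau,\qquad I=[-\ell,\ell]. \tag{31}$$
Let $U(t)=e^{-itH_0}$ and $w=g_KH^2\psi$, and let $1_I$ denote multiplication by the indicator of $I$. Define
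$$B=1_Ig_KH_0^2,\qquad \zeta=\psi_{t_0}(0),\qquad \varphi=g_K(V'),\qquad \xi=\int_{t_0}^T1_IU(T-t)\varphi\,dZ_t. \tag{32}$$
Note that $\|B\|\lesssim K^4$ and $\|\varphi\|\lesssim K^{1-\sigma}$.

For nonnegative random variables, we write $X_K\prec x_K$ if for each $\delta>0$ there is $c>0$ such that $\mathbf Q(X_K>K^\delta x_K)\lesssim K^{-c}$. This relation respects sums and products, and it holds whenever $\mathbf EX_K\lesssim K^\delta x_K$ for all $\delta>0$. By stopping and the Itô isometry, it passes from $(\int\|Y\|^2dt)^{1/2}$ to $\|\int Y\,dZ\|$ for adapted $Y$. By the Borel–Cantelli lemma, it implies that almost surely $X_K\le K^\delta x_K$ for all large dyadic $K$.

**Lemma 6.** *Under (2), $|\zeta-\psi_T(0)|\prec\tau$ and*
$$\|B\eta_T-1_IU(\tau)w_{t_0}-\zeta\xi\|\prec\tau^{1/2}K^{1-\sigma-\varepsilon}. \tag{33}$$

*Proof.* All suprema and time integrals below are over $[t_0,T]$. Evaluating (5) at $x=0$ gives $d\psi_t(0)=-i(H\psi_t)(0)\,dt$. Hence $\sup_t|\psi_t(0)-\zeta|\prec\tau$ by (19).

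Apply (13) at the first time when $\|w\|$ reaches a given level. Together with (24) and (25), this gives
$$\sup_t\|g_Kv_t\|\prec K^{2/3-\sigma}. \tag{34}$$
The same bound holds for any other cutoff in $C_c^\infty(\mathbb R\setminus\{0\})$.

Since $H_0H\psi=v-VH\psi$, equations (22) and (23) yield
$$f_K-\zeta\varphi=(\psi(0)-\zeta)\varphi+g_K\big(V'\psi-\psi(0)V'\big)-4ip^{-1}g_K(v-VH\psi)+[g_K,q]v.$$
We use (34) for the terms containing $v$. We use (17) and (19) for the second term, and (19) for the term containing $VH\psi$. The result is
$$\Big(\int\|f_K-\zeta\varphi\|^2dt\Big)^{1/2}\prec\tau^{1/2}\big(\tau K^{1-\sigma}+K^{-\sigma}\big).$$

By Duhamel's formula for (10), the function $1_I(w_T-U(\tau)w_{t_0})-\zeta\xi$ equals
$$\int1_IU(T-t)(qw+f_K-\zeta\varphi)\,dZ+\int1_IU(T-t)\big(h_K-qf_K-\tfrac12q^2w-iVw\big)dt.$$
Suppose that $\hat\phi$ is supported in $[K,4K]$ and $0\le t\le\tau$. The identities $U(t)q=(q-tp)U(t)$ and $(q-tp)^2=q^2-2tqp+t^2p^2+it$ give
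$$\|1_IU(t)q^j\phi\|\lesssim\ell^j\|\phi\|,\qquad j=1,2.$$
This applies to $w$ and $f_K$. The norm of the stochastic integral is therefore
$$\prec\tau^{1/2}\big(\ell K^{2/3-\sigma}+\tau K^{1-\sigma}+K^{-\sigma}\big)\lesssim\tau^{1/2}K^{1-\sigma-\varepsilon}.$$
By (24) and (34), the norm of the time integral is
$$\prec\tau\big(\ell K^{1-\sigma}+\ell^2K^{2/3-\sigma}\big)\lesssim\tau^{1/2}K^{1-\sigma-3\varepsilon/2}.$$
Finally, $\|B\eta_T-1_Iw_T\|\prec K^{-\sigma}$ by (26). ∎

The Gaussian vector $\xi$ is independent of the record up to $t_0$. The next lemma shows that it is spread over at least a constant times $\tau K^2=K^{4/3-\varepsilon}$ directions.

**Lemma 7.** *Under (2) and (3), for all large $K$,*
$$\sup_{\phi\in L^2}\mathbf Q\big(\|\xi-\phi\|\le c\,\tau^{1/2}K^{1-\sigma}\big)\le\exp(-cK^{4/3-\varepsilon}). \tag{35}$$

*Proof.* Regard $L^2$ as a real Hilbert space. Let $\mathcal C$ be the covariance operator of $\xi$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ By (2) and (3), $\|\varphi\|\asymp K^{1-\sigma}$ and $\|q\varphi\|\lesssim K^{-\sigma}$. For $0\le t\le\tau$ and large $K$,
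$$\|qU(t)\varphi\|\le\|q\varphi\|+4K\tau\|\varphi\|\le\tfrac12\ell\|\varphi\|.$$
Thus at least three quarters of the squared norm of $U(t)\varphi$ lies in $I$, and $\mathrm{Tr}\,\mathcal C\gtrsim\tau K^{2-2\sigma}$.

For any $\phi\in L^2$, the substitution $\omega=k^2/2$ on $k>0$ and Plancherel's identity in time give
$$\int_{\mathbb R}|\langle\phi,U(t)\varphi\rangle|^2dt\lesssim\int_K^{4K}|\hat\phi(k)|^2|\hat\varphi(k)|^2\frac{dk}k\lesssim K^{-2\sigma}\|\phi\|^2.$$
Hence $\lambda_1\lesssim K^{-2\sigma}$, and $\mathrm{Tr}\,\mathcal C/\lambda_1\gtrsim\tau K^2$.

Gaussian integration and the inequality $\ln(1+x)\ge x/2$ on $[0,1]$ give
$$\mathbf E\,e^{-\|\xi-\phi\|^2/(2\lambda_1)}\le\prod_j(1+\lambda_j/\lambda_1)^{-1/2}\le e^{-\mathrm{Tr}\,\mathcal C/(4\lambda_1)}.$$
By Markov's inequality, the event $\|\xi-\phi\|^2\le\frac14\mathrm{Tr}\,\mathcal C$ has probability at most $e^{-\mathrm{Tr}\,\mathcal C/(8\lambda_1)}$. ∎

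A filter which reads its estimate at time $T$ from $N$ stored bits has at most $2^N$ possible outputs. The following theorem therefore applies to it regardless of how the bits were computed.

**Theorem 3.** *Assume (2) and (3). Let $\mathcal F_N$ be nonrandom, nonempty finite subsets of $L^2(\mathbb R)$ with $\ln|\mathcal F_N|\le N^{1+o(1)}$. Then, almost surely, for every $\beta>\gamma$,*
$$\mathrm{dist}(\psi_T,\mathcal F_N)\ge N^{-\beta}\quad\text{for all large }N. \tag{36}$$
*The same statement holds for $\Phi_T$ and subsets of $L^2(\mathbb R^2)$.*

*Proof.* For dyadic $K$, let $\mathcal E_K$ consist of the functions $F-c_0\phi_0-c_1\phi_1$. Here $F$ ranges over all $\mathcal F_N$ with $N\le K^{4/3-2\varepsilon}$, and $c_0,c_1$ range over a $K^{-\nu_*-1}$-net, of polynomial size, in the complex disc of radius $K$. Then $\ln|\mathcal E_K|=o(K^{4/3-\varepsilon})$.

Condition on the record up to $t_0$, which fixes $\zeta$ and $w_{t_0}$. By (35), a union bound and the Borel–Cantelli lemma, almost surely for all large dyadic $K$,
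$$\min_{F\in\mathcal E_K}\|1_IU(\tau)w_{t_0}+\zeta\xi-BF\|\ge c|\zeta|\tau^{1/2}K^{1-\sigma}.$$
By Lemmas 5 and 6, almost surely $\zeta\to\psi_T(0)\ne0$ and the remainder in (33) is of smaller order than this bound. Since $\|B\|\lesssim K^4$,
$$\mathrm{dist}(\eta_T,\mathcal E_K)\gtrsim|\psi_T(0)|K^{-\nu_*-\varepsilon/2}.$$
For large $K$, the net approximates $\psi_T(0)$ and $\psi_T'(0)$ to within $K^{-\nu_*-1}$. In view of (20), the same lower bound holds for $\mathrm{dist}(\psi_T,\mathcal F_N)$ whenever $N\le K^{4/3-2\varepsilon}$. Choose the least such dyadic $K$ for each $N$. Letting $\varepsilon\to0$ along a sequence proves (36).

For the QCF statement, fix a countable set of normalized Gaussians with dense linear span. Almost surely, it contains some $G$ with $\langle\psi_T,G\rangle\ne0$. Put $z=\|\psi_T\|^2/\langle\psi_T,G\rangle$. Then $\psi_T=z\rho[\Phi_T]G$, and so
$$\|\psi_T-z\rho[\Upsilon]G\|\le|z|\,\|\Phi_T-\Upsilon\|,\qquad \Upsilon\in L^2(\mathbb R^2). \tag{37}$$
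For each $G$ in the countable set, apply (36) to the functions $z'\rho[\Upsilon]G$, where $\Upsilon\in\mathcal F_N$ and $z'$ lies in an $N^{-\gamma-1}$-net, of polynomial size, in the disc of radius $N$. Only those $\Upsilon$ with $\|\Phi_T-\Upsilon\|\le1$ matter. For them, replacing $z$ by the nearest $z'$ changes the left-hand side of (37) by $O(N^{-\gamma-1})$. The assertion follows. ∎

Theorem 3 also covers filters with $N$ real state variables. Suppose that the estimate is $\Upsilon_\theta$, with $\theta\in\mathbb R^N$ and $|\theta|\le L_N$, and that the nonrandom readout $\theta\mapsto\Upsilon_\theta$ is $L_N$-Lipschitz into $L^2(\mathbb R^2)$. If $L_N\ge1$ and $\ln L_N\le N^{o(1)}$, a net of mesh $N^{-\gamma-1}/L_N$ reduces this case to the theorem. Some condition on the readout is necessary, since a single continuous curve can be dense in $L^2$.

## VII. MULTI-GAUSSIAN APPROXIMATION OF THE POSTERIOR STATE

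For Gaussian sums, no bound on the parameters is needed.

**Theorem 4.** *Suppose that the potential satisfies (2) and (3) with $s>2$, and that the initial state is pure and Gaussian. For each $T>0$, the errors (8) almost surely satisfy*
$$\lim_{N\to\infty}\frac{\ln d_N}{\ln N}=\lim_{N\to\infty}\frac{\ln e_N}{\ln N}=-\frac{6s+17}8. \tag{38}$$
*Under (2) alone, both errors are almost surely $O(N^{-\beta})$ for every $\beta<\gamma$.*

*Proof.* We start with the upper bounds. A polynomial of degree below $N$ times a Gaussian lies in the closure of $\mathcal G_N$. To see this, replace $x$ in the polynomial by $(e^{i\delta x}-1)/(i\delta)$ and let $\delta\to0$. In particular, $\mathcal L_N$ lies in this closure.

A dyadic decomposition of $\hat\phi_j$ gives $\phi_j(x)=\sum_{l\ge0}2^{-l(s+1)}\varphi_{jl}(2^lx)$, where the $\varphi_{jl}$ form a bounded set in the Schwartz space. Keep the first $n$ terms, and replace each $\varphi_{jl}$ by the first $n$ terms of its Hermite expansion. This shows that $\mathrm{dist}(\phi_j,\mathcal G_{n^2})$ decays faster than any power of $n$.

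Together with (20) and (29), these facts give $\mathbf E\,d_{3N}\lesssim N^{-\beta}$ for every $0<\beta<\gamma$. Markov's inequality along dyadic $N$, the Borel–Cantelli lemma and monotonicity then give $d_N=O(N^{-\beta})$ almost surely for every such $\beta$.

By telescoping, $\psi_T/\|\psi_T\|=\sum_{j\ge0}G_j$ with $G_j\in\mathcal G_{2^{j+1}}$ and $\|G_j\|=O(2^{-j\beta})$. The operator $\sum_{j+l\le n}|G_j\rangle\langle G_l|$ differs from $\rho[\Phi_T]$ by $O(n2^{-n\beta})$ in Hilbert–Schmidt norm. It is a sum of $O(n2^n)$ outer products of two Gaussians. The QCF of each such product is a single term of the form (7). This proves the upper bound for $e_N$.

For the lower bounds, we replace $\mathcal G_N$ by a finite set. Fix an integer $D>\gamma$ and put $\delta=N^{-D}$. Divide $[-N^D,N^D)$ into $M=2N^{2D}$ cells $[x_j,x_j+\delta)$, $0\le j<M$. For a function $G$, let $G^\#$ equal $G(x_j)$ on the $j$th cell and zero outside the cells. Take all $G\in\mathcal G_N$ with $\max_j|G(x_j)|\le N^D$, and round the real and imaginary parts of $G^\#$ down to multiples of $\delta^2$. Let $\mathcal F_N$ be the resulting set.

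Since the grid is equally spaced, the samples have the form
$$G(x_j)=\sum_{l=1}^NC_lB_l^jA_l^{j^2},\qquad A_l,B_l,C_l\in\mathbb C.$$
Their real and imaginary parts are polynomials of degree at most $M^2$ in $6N$ real variables. The rounded function is thus determined by the signs of $N^{O(1)}$ such polynomials. Warren's bound [18], in the version allowing zero signs [11], states that $m\ge n$ real polynomials of degree at most $d$ in $n$ variables realize at most $(8edm/n)^n$ sign patterns. Hence $\ln|\mathcal F_N|=O(N\ln N)$.

Now fix a record and $G\in\mathcal G_N$. Since $0\in\mathcal G_N$, we may assume $\|G-\psi_T\|\le\|\psi_T\|$. The average of $\|((G-\psi_T)(\cdot+y))^\#\|^2$ over $y\in[0,\delta]$ is at most $\|G-\psi_T\|^2$. Choose a shift $y$ for which this bound holds. By the Cauchy–Schwarz inequality on each cell,
$$\|(\psi_T(\cdot+y))^\#-\psi_T\|\le\delta\big(\|\psi_T'\|+\|q\psi_T\|\big),$$
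and the right-hand side is almost surely $O(\delta)$ by (19) and (21).

The translate $\widetilde G=G(\cdot+y)$ belongs to $\mathcal G_N$ and satisfies $\|\widetilde G^\#-\psi_T\|\le\|G-\psi_T\|+O(\delta)$. Its samples are therefore $O(\delta^{-1/2})$, which is at most $N^D$ for large $N$. Rounding costs $O(\delta^{3/2})$ in $L^2$. These estimates are uniform in $G$, so
$$\mathrm{dist}(\psi_T,\mathcal F_N)\le d_N+O(N^{-D}).$$
Theorem 3 now gives the lower bound for $d_N$.

Finally, if $\Upsilon\in\mathcal M_N$ and $G$ is a Gaussian, Gaussian integration shows that $\rho[\Upsilon]G\in\mathcal G_N$. Thus (37) gives $d_N\le|z|e_N$, with $z$ independent of $N$. This proves the lower bound for $e_N$. ∎

Schwartz potentials, including the Gaussian bumps discussed in [17], satisfy (2) for every $s$. For them, Theorem 4 gives convergence faster than any power of $N$. Adding an arbitrarily small term which satisfies (2) and (3) reduces the convergence to the algebraic rate (38).

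## VIII. CONCLUSION

For a position-monitored particle whose potential satisfies (2) and (3), representing the posterior QCF to accuracy $\delta$ almost surely requires $\delta^{-8/(6s+17)+o(1)}$ complex Gaussians, and this number suffices. The multi-Gaussian refinement proposed in [17] therefore converges only algebraically for these systems. With complex parameters allowed, it nevertheless has the best exponent available to any finite-memory description.

The results concern the whole posterior state at a fixed time, for one degree of freedom and ideal detection, and they leave factors $N^{o(1)}$ undetermined. The upper bounds measure the size of the representation. In particular, (28) carries at most $N+2$ complex numbers between sampling times, but we have not bounded the cost of computing its transition matrices from the record. Whether a continuous-time projection filter attains the exponent $\gamma$ remains open.

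## REFERENCES

[1] S. Albeverio, V. N. Kolokoltsov, and O. G. Smolyanov, Continuous quantum measurement: local and global approaches, *Rev. Math. Phys.*, vol. 9, 1997, pp. 907–920.

[2] P. L. Bartlett and R. C. Williamson, The VC dimension and pseudodimension of two-layer neural networks with discrete inputs, *Neural Comput.*, vol. 8, 1996, pp. 625–628.

[3] V. P. Belavkin, A new wave equation for a continuous nondemolition measurement, *Phys. Lett. A*, vol. 140, 1989, pp. 355–358.

[4] J. E. Bourassa et al., Fast simulation of bosonic qubits via Gaussian functions in phase space, *PRX Quantum*, vol. 2, 2021, 040315.

[5] S. Dereich, F. Fehringer, A. Matoussi, and M. Scheutzow, On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces, *J. Theoret. Probab.*, vol. 16, 2003, pp. 249–265.

[6] J. Emerson, Finite realizations and effective memory in nonlinear quantum filtering, arXiv:2609.09663, 2026.

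[7] M. F. Emzir, M. J. Woolley, and I. R. Petersen, A quantum extended Kalman filter, arXiv:1603.01890, 2016.

[8] F. Fagnola and C. M. Mora, Stochastic Schrödinger equations and applications to Ehrenfest-type theorems, arXiv:1207.2939, 2012.

[9] G. B. Folland, *Harmonic Analysis in Phase Space*, Princeton University Press, 1989.

[10] Q. Gao, G. Zhang, and I. R. Petersen, An exponential quantum projection filter for open quantum systems, arXiv:1705.09114, 2017.

[11] P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Mach. Learn.*, vol. 18, 1995, pp. 131–148.

[12] M. Hitrik, K. Pravda-Starov, and J. Viola, From semigroups to subelliptic estimates for quadratic operators, *Trans. Amer. Math. Soc.*, vol. 370, 2018, pp. 7391–7415.

[13] Z. Li and J. Tosca, Variational multi-Gaussian quantum trajectories, arXiv:2609.30225, 2026.

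[14] V. E. Maiorov and R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, *Adv. Comput. Math.*, vol. 13, 2000, pp. 79–103.

[15] A. Sarlette, C. Elouard, and P. Rouchon, Confinement to deterministic manifolds and low-dimensional solution formulas for continuously measured quantum systems, arXiv:2503.08296, 2025.

[16] R. van Handel and H. Mabuchi, Quantum projection filter for a highly nonlinear model in cavity QED, *J. Opt. B*, vol. 7, 2005, pp. S226–S236.

[17] I. G. Vladimirov, A phase-space formulation of the Belavkin-Kushner-Stratonovich filtering equation for nonlinear quantum stochastic systems, arXiv:1602.07911, 2016. See also *Control Theory Technol.*, vol. 15, 2017, p. 177.

[18] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.*, vol. 133, 1968, pp. 167–178.
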